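# Minimax limits of spatio-temporal clustering for a known family of maps under arbitrary dependence between locations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time series of length $T$ is observed at each of $n$ locations. Each series follows one of finitely many laws, the map of cluster labels belongs to a known family, and the dependence between locations is unrestricted. For every family and all known laws, the minimax probability of missing the true map is determined within a factor of two by a convex program with pairwise constraints. For stationary Gaussian series with fixed, positive, continuous spectra, this yields a sharp threshold on $T$ for every sequence of families. The threshold is attained without knowing the spectra or their number, provided that no cluster is very small. It is further shown that geographies closed under merging of clusters fall into exactly four types. For the least favourable locations, the required Gaussian lengths are, respectively, any diverging length, $\log\log n/C$, $\log n/D$ and $\log n/C$, where $C$ and $D$ are Chernoff and Kullback–Leibler rates. Finally, for two clusters with a non-hyperbolic border, uniform locations and independent series, medoid rules that mix spatial and temporal distances need length at least $\log n/C$, however the mixing weight is chosen.

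*Keywords:* Arbitrary dependence, Exact recovery, Minimax risk, Spatio-temporal clustering, Spectral density, Star number

## 1. Introduction

### 1.1. A motivating example

Deb and Karmakar [1] cluster the counties of the United States by their COVID-19 incidence series. They apply a medoid algorithm to a convex combination of a spectral distance and a spatial distance. They state a consistency theorem for mixing weights near the purely temporal end, and suggest that well-separated geography reduces the amount of data needed. They give no rate, and they note the difficulty of finding one weighting that suits every arrangement of clusters.

Two questions follow. How much shorter can the series be when something is known about the map? And how should spatial and temporal information be combined to realize this saving?

The setting of [1] has a feature that shapes both answers. Its assumptions concern one series at a time, while its data are significantly correlated across counties. A guarantee in this setting must therefore hold for every joint law with the given marginals. In particular, neighbours cannot be relied on to average out noise, because they may all mislead at once. We answer both questions, for exact recovery, in this model.

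### 1.2. Relevant literature

Weighted combinations of spatial and non-spatial dissimilarities also appear in [2]. Chernoff and Kullback–Leibler disparities between spectra were used for clustering in [3]. Without spatial structure, consistency for dependent series is proved in [4], and finite-sample sufficient conditions are given in [5].

Sharp recovery thresholds have been found for one structure at a time. Examples are unstructured Gaussian mixtures [6], sparse supports [7, 8] and communities in geometric graphs [9]. Most recently, Kaddouri and Ndaoud [10] showed that for slowly switching labels on a line, $\log n$ is replaced by the logarithm of the number of switches. Optimal or nearly optimal localization rates are known for change points [11] and graph partitions [12]. The noise in these works is independent, except in [8], which allows a broad class of dependent errors.

The work closest to our model is that of de Oliveira, Ishii and Lin [13]. They study finite decision problems in which several information sources have known marginals and unknown correlation. They show that one source suffices for two states and two actions, and they describe the general value by a concavification. They do not study recovery thresholds for growing families of labellings.

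Several of our tools come from elsewhere. We use Kellerer's duality theorem [14], as is done for merging $p$-values in [15], and our scores resemble averages of e-values [16]. The pairwise program generalizes the classical adversary bound of query complexity [17, 18]. The tilting argument follows [19]. The star number was introduced in [20], and the Ramsey argument that produces either stars or chains is standard, see [21]. We use the teaching bounds of [22, 23], and one construction adapts random sampling [24] and two-hop labels [25].

### 1.3. Our contributions

Theorem 1 determines the minimax risk within a factor of two, for every family of maps and all known laws. The resulting rule gives each candidate map its own weights on the locations, and geography enters through these weights.

For Gaussian series, Theorem 2 gives a formula for the sharp threshold of an arbitrary family. Theorem 3 attains it with unknown spectra and an unknown number of clusters, when no cluster is very small.

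Theorem 4 covers all geographies closed under merging, and arbitrary laws. At the least favourable locations, the risk has one of only four forms, up to constants. Dependence changes the order of the risk for only one of the four types. To our knowledge, neither a threshold formula nor a classification of this generality was previously available.

Section 2 discusses three small examples. Section 3 presents the methodology, and Section 4 the classification. Section 5 returns to Voronoi clusters and to the mixed distance of [1]. Section 6 concludes, and all proofs are in Section 7.

## 2. Exploratory analysis of three simple geographies

This section is informal. Place $n$ locations along a road, allow two laws, and let $\varepsilon$ be the error of the best test on one series.

If every labelling is possible, there are $n$ separate tests, and the risk is about $n\varepsilon$.

Suppose instead that all locations share one law, except possibly for a single enclave. There are $n$ opportunities for a false alarm but only one for a miss. The test at each location should therefore be lopsided.

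Finally, suppose that the road is cut at one unknown point. With independent series, only locations next to the cut matter. With dependent series, a whole block at distance between $2^j$ and $2^{j+1}$ from the cut can mislead at once, with probability about $\varepsilon$. There are about $\log n$ such blocks.

Theorem 4 shows that, for the geographies it covers, these three examples and the one-location problem account for every possible order of the worst-case risk.

## 3. Methodology

Write $[n]=\{1,\dots,n\}$. The locations are $s_1,\dots,s_n$, and $Y_i\in\mathbb R^T$ is the series at $s_i$. There are $k\ge2$ laws $P_1,\dots,P_k$, with densities $p_a$ relative to a common measure and expectations $\mathbb E_a$. A *map* is a vector $z\in[k]^n$. Spatial knowledge is expressed by a family $\mathcal F\subset[k]^n$ of admissible maps.

**Assumption 1.** *For some $z\in\mathcal F$, each $Y_i$ has law $P_{z_i}$. The joint law is an arbitrary member of the set $\Pi(z)$ of laws with these marginals.*

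This assumption is in force throughout. The minimax risk is
$$R(\mathcal F)=\inf_{\hat z}\ \max_{z\in\mathcal F}\ \sup_{Q\in\Pi(z)}Q(\hat z\ne z),$$
where $\hat z$ may be randomized and may use the laws $P_a$. The difficulty of classifying one series is measured by
$$\varepsilon_{ab}(u)=\int\min(up_a,p_b)=uP_a(p_b>up_a)+P_b(p_b\le up_a),\qquad u\ge1. \tag{3.1}$$
This is nondecreasing in $u$, and $\varepsilon_{ab}(2u)\le2\varepsilon_{ab}(u)$. Put $\varepsilon=\max_{a\ne b}\varepsilon_{ab}(1)$.

### 3.1. Spatio-temporal scores

A *score system* is a collection of Borel functions $\varphi_i^z:\mathbb R^T\to[0,\infty)$, for $z\in\mathcal F$ and $i\in[n]$, such that
$$\sum_{i=1}^n\inf_y\{\varphi_i^z(y)+\varphi_i^{z'}(y)\}\ge1\qquad\text{for all }z\ne z'\text{ in }\mathcal F. \tag{3.2}$$
Its *cost* is $\max_z\sum_i\mathbb E_{z_i}\varphi_i^z$. Let $V(\mathcal F)$ be the infimum of the cost over all score systems.

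**Theorem 1.** *For every family $\mathcal F$ and all laws $P_1,\dots,P_k$,*
$$V(\mathcal F)\le R(\mathcal F)\le2V(\mathcal F).$$
*For any score system, a minimizer of $\sum_i\varphi_i^z(Y_i)$ over $z\in\mathcal F$ has error probability at most twice the cost.*

Thus no procedure improves on additive scores by more than a factor of two.

**Remark 1.** Let $\chi_a=\mathbb 1\{p_b\ge p_a\text{ for some }b\ne a\}$. Then $\mathbb E_a\chi_a\le k\varepsilon$, and $\chi_a+\chi_b\ge1$ for $a\neq b$. Hence $\varphi_i^z=w_i^z\chi_{z_i}$ is a score system whenever the nonnegative weights satisfy
$$\sum_{i:z_i\ne z_i'}\min(w_i^z,w_i^{z'})\ge1\qquad\text{for all }z\ne z'. \tag{3.3}$$
Its cost is at most $k\varepsilon\max_z\sum_iw_i^z$. The least value of $\max_z\sum_i w_i^z$ under (3.3) is the classical adversary bound for identifying $z$.

### 3.2. Clustering algorithm for known spectra

**Assumption 2.** *Each $P_a$ is the law of $T$ consecutive values of a centred stationary Gaussian process with autocovariances $(2\pi)^{-1}\int_0^{2\pi}f_a(\theta)\cos(h\theta)\,d\theta$. The number $k$ and the spectral densities $f_1,\dots,f_k$ are fixed. The densities are distinct, continuous and strictly positive.*

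For $\lambda\in[0,1]$, define
$$C_\lambda(a,b)=\frac1{4\pi}\int_0^{2\pi}\log\frac{\lambda f_a+(1-\lambda)f_b}{f_a^\lambda f_b^{1-\lambda}}\,d\theta .$$
With the convention $0^0=1$, let
$$H_t^{ab}(x,x')=\max_{0\le\lambda\le1}x^{1-\lambda}(x')^\lambda e^{tC_\lambda(a,b)}.$$
The *critical length* $\tau(\mathcal F)$ is the infimum of all $t\ge0$ for which there are probability vectors $w^z$ on $[n]$, one for each $z\in\mathcal F$, satisfying
$$\sum_{i:z_i\ne z_i'}H_t^{z_iz_i'}(w_i^z,w_i^{z'})\ge3\qquad\text{for all }z\ne z'\text{ in }\mathcal F. \tag{3.4}$$
Uniform weights show that $\tau(\mathcal F)$ is finite.

**Algorithm 1: Clustering with known spectra**

*Input:* The series, the family $\mathcal F$ and the spectra. Let $G=\{0,1/T,\dots,1\}$.

*Output:* A map in $\mathcal F$. Ties are resolved by a fixed rule.

- **Step 1:** Choose probability vectors $w^z$ that maximize
$$\min_{z\ne z'}\sum_{i:z_i\ne z_i'}\sum_{\lambda\in G}(w_i^z)^{1-\lambda}(w_i^{z'})^\lambda e^{TC_\lambda(z_i,z_i')}.$$
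- **Step 2:** Compute the temporal dissimilarities
$$d_a(y)=\sum_{b\ne a}\sum_{\lambda\in G}\{p_b(y)/p_a(y)\}^\lambda e^{TC_\lambda(a,b)}.$$
- **Step 3:** Return the map that minimizes $S_z=\sum_iw_i^z\,d_{z_i}(Y_i)$.

Step 1 is a concave maximization in $n|\mathcal F|$ variables and does not involve the series.

**Theorem 2.** *Let Assumption 2 hold and fix $\eta\in(0,1)$. Let $\mathcal F_n\subset[k]^n$ be any sequence of families, and write $\tau_n=\tau(\mathcal F_n)$.*

*(a) If $T\to\infty$ and $T\ge(1+\eta)\tau_n$, then for large $n$ Algorithm 1 errs with probability at most $e^{-cT}$, for all $z\in\mathcal F_n$ and $Q\in\Pi(z)$. Here $c>0$ depends only on $\eta$ and the spectra.*

*(b) If $\tau_n\to\infty$ and $T\le(1-\eta)\tau_n$, then $\liminf_n R(\mathcal F_n)\ge1/2$.*

**Remark 2.** Part (b) also holds for recovering the unlabelled partition. An estimated partition can be labelled by applying maximum likelihood to the first location of each block. This adds at most $k^2\varepsilon$ to the error probability, which tends to zero at the length $\lfloor(1-\eta)\tau_n\rfloor$.

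### 3.3. Unknown spectra and number of clusters

Suppose that a family $\mathcal F^{(\ell)}\subset[\ell]^n$, invariant under permutations of the labels, is given for each $\ell\ge2$.

**Algorithm 2: Clustering with unknown spectra and unknown $k$**

*Input:* The series and the families $\mathcal F^{(\ell)}$. Let $M=\lceil T^{1/4}\rceil$ and $r=T^{-1/8}$.

*Output:* A number $\hat k$ and a partition.

- **Step 1:** Compute $\hat f_i(\theta)=\sum_{|h|<M}(1-|h|/M)\hat\gamma_{i,h}\cos(h\theta)$, where $\hat\gamma_{i,h}=T^{-1}\sum_{t\le T-|h|}Y_{i,t}Y_{i,t+|h|}$.
- **Step 2:** Call $i$ *popular* if $\|\hat f_i-\hat f_j\|_\infty\le2r$ for at least $n/\log T$ indices $j$. Select a maximal set of popular locations whose estimates are pairwise more than $6r$ apart in supremum norm. Let $\hat k$ be its size.
- **Step 3:** Round the Fourier coefficients of the selected estimates to multiples of $1/T$. Run Algorithm 1 with these spectra and $\mathcal F^{(\hat k)}$. If $\hat k<2$ or a rounded spectrum is not positive, return a single cluster.

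**Theorem 3.** *Let Assumption 2 hold, let $T\to\infty$, and let $T\ge(1+\eta)\tau(\mathcal F_n^{(k)})$ for a fixed $\eta>0$. Then Algorithm 2 returns $k$ and the true partition with probability tending to one. The convergence is uniform over all $z\in\mathcal F_n^{(k)}$ whose $k$ clusters each contain at least $2n/\log T$ locations, and over all $Q\in\Pi(z)$.*

The size condition holds whenever each cluster contains a fixed positive fraction of the locations.

## 4. The four types of geography

A *geography* on a nonempty domain $\mathcal X$ is a nonempty set $\mathcal M$ of functions $m:\mathcal X\to[k]$ such that $\sigma\circ m\in\mathcal M$ for every $m\in\mathcal M$ and every $\sigma:[k]\to[k]$. In other words, clusters may be renamed or merged.

Its *regions* are the sets $m^{-1}(a)$, and $\mathcal A$ denotes their collection. The complement of a region is a region. Moreover, the function equal to $b$ on a region and to $a$ elsewhere belongs to $\mathcal M$.

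A finite set $B\subset\mathcal X$ is *isolated* if, for each $x\in B$, some region $A$ satisfies $A\cap B=\{x\}$. The *star number* $\mathfrak s$ is the supremum of the sizes of isolated sets. It is at least the Vapnik–Chervonenkis dimension $\mathrm{VC}(\mathcal A)$. Every geography therefore has exactly one of the types in Table 1.

Define
$$\psi_{ab}=\min_{v\in\{1,2,\dots\}}v\,\min\{\varepsilon_{ab}(n^{1/v}),\varepsilon_{ba}(n^{1/v})\}. \tag{4.1}$$
Taking $v=\lceil\log_2n\rceil$ shows that $\psi_{ab}\le2\lceil\log_2n\rceil\varepsilon$. Under Assumption 2, also put
$$C=\min_{a\ne b}\max_\lambda C_\lambda(a,b),\qquad D=\min_{a\ne b}D_{ab},\qquad D_{ab}=\frac1{4\pi}\int_0^{2\pi}\Big(\frac{f_b}{f_a}-1-\log\frac{f_b}{f_a}\Big)d\theta .$$
Since $C_\lambda$ is concave and $D_{ab}$ is the absolute value of its slope at $\lambda=1$, we have $D>C$.

**Table 1.** The four types.

| Type | Condition | Two-cluster example | Risk $\Psi$ | Gaussian length $T^*$ |
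|---|---|---|---|---|
| I | $\mathcal A$ finite | unions of fixed states | $\varepsilon$ | any $T\to\infty$ |
| II | $\mathcal A$ infinite, $\mathfrak s<\infty$ | discs with a known centre | $\max_{a\ne b}\psi_{ab}$ | $\log\log n/C$ |
| III | $\mathfrak s=\infty$, $\mathrm{VC}(\mathcal A)<\infty$ | half-planes, all discs | $\max_{a\ne b}\varepsilon_{ab}(n)$ | $\log n/D$ |
| IV | $\mathrm{VC}(\mathcal A)=\infty$ | convex sets | $n\varepsilon$ | $\log n/C$ |

Let $R_n(\mathcal M)$ be the supremum of $R(\mathcal F)$ over the restrictions $\mathcal F$ of $\mathcal M$ to at most $n$ locations. Define $R_n^{\rm ind}(\mathcal M)$ in the same way for independent series.

**Theorem 4.** *For every geography $\mathcal M$, there is a constant $K$ such that, for all $n\ge2$, all $T$ and all laws $P_1,\dots,P_k$,*
$$K^{-1}\min(1,\Psi)\le R_n(\mathcal M)\le K\min(1,\Psi),$$
*where $\Psi$ is given in Table 1. The same bounds hold for $R_n^{\rm ind}(\mathcal M)$, except that $\Psi$ is replaced by $\varepsilon$ in type II.*

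No stationarity, moment or Gaussian assumption is involved. In types I, III and IV, the same order holds for every dependence model that includes independence.

**Corollary 1.** *Let Assumption 2 hold and fix $\eta\in(0,1)$. In type I, $R_n(\mathcal M)\to0$ if and only if $T\to\infty$. In the other types, $R_n(\mathcal M)\to0$ if $T\ge(1+\eta)T^*$, and $\liminf_n R_n(\mathcal M)>0$ if $T\le(1-\eta)T^*$.*

## 5. Applications to Voronoi clusters and mixed distances

### 5.1. Results for two Voronoi cells

Theorem 4 concerns the least favourable locations, and well-spread locations can be much easier. The first simulation design of [1] uses Voronoi clusters. On a sphere, two Voronoi cells are hemispheres, and they generate a geography of type III.

**Proposition 1.** *Let $k=2$, let the locations be independent and uniform on the unit sphere, and let $\mathcal F_n$ consist of their labellings by hemispheres. There is a constant $K$ such that, with probability tending to one over the locations,*
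$$\min(1/4,\psi_{12}/160)\le R(\mathcal F_n)\le K\varepsilon\log n$$
*for all laws. Under Assumption 2, $C\,\tau(\mathcal F_n)/\log\log n\to1$ in probability.*

### 5.2. Results for mixed distances

Fix any real Borel dissimilarity $\Delta$ between series. A *medoid rule* selects two distinct indices $p,q$ and a weight $\alpha\in[0,1]$, as arbitrary functions of the data. It assigns location $i$ to the index $j\in\{p,q\}$ that minimizes
$$\alpha\Delta(Y_i,Y_j)+(1-\alpha)|s_i-s_j|,$$
with all ties going to the same index. This includes the two-cluster procedure of [1], whose normalizing constants can be absorbed into $\alpha$.

For $c\in[0,1]^2$, a unit vector $e$ and $t\in[0,\sqrt2]$, let
$$g_{c,e,t}(s)=\frac{2\langle s-c,e\rangle-t}{|s-c|+|s-c-te|}.$$
For $t>0$, this equals $(|s-c|-|s-c-te|)/t$. Call a subset of the unit square *hyperbolic* if it agrees almost everywhere with a sublevel set of some $g_{c,e,t}$. Such a set is bounded by a branch of a hyperbola, possibly degenerate. A disc inside the square is not hyperbolic.

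**Proposition 2.** *Let $k=2$ and let the locations be independent and uniform on the unit square. Let $z_i=1$ exactly when $s_i$ lies in a fixed Borel set $A$ that is not hyperbolic, and let the series be independent given the locations. There is $c_A>0$ such that every medoid rule returns the true partition with probability at most*
$$2n^2\exp\{-c_A(n-2)\varepsilon\}.$$
*Under Assumption 2, this tends to zero whenever $T\le(1-\eta)\log n/C$ for a fixed $\eta>0$.*

The length $\log n/C$ suffices with no spatial information at all. For these borders, therefore, mixing the distances gives no first-order saving. In contrast, if $A$ is known to be a disc with a given centre, Theorems 2 and 3 and Corollary 1 show that Algorithm 2 succeeds at length $(1+\eta)\log\log n/C$, under arbitrary dependence.

## 6. Conclusion and discussion

When only the marginal laws are trusted, the value of spatial information for exact recovery is governed by the pairwise program (3.2). Each candidate map spreads a unit of weight over the locations that distinguish it from its competitors. This takes the place of a global mixing weight and, for Gaussian series, reaches the sharp threshold.

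The results have limits. The family must contain the true map. Algorithm 1 has polynomially many variables when the VC dimension is finite, but it can have exponentially many otherwise. Adaptation to unknown laws is proved only for Gaussian series and clusters that are not very small. Efficient algorithms for rich families, and adaptation beyond the Gaussian case, are natural next questions.

## 7. Proofs

### 7.1. The minimax risk

**Proof of Theorem 1.** Given a score system, put $S_z=\sum_i\varphi_i^z(Y_i)$. By (3.2), $S_z+S_{z'}\ge1$ for $z\ne z'$. If $z$ is true and another map is a minimizer, then $S_z\ge1/2$. Markov's inequality bounds the probability of this event by twice the cost, under every joint law.

For the converse, we use Kellerer's theorem [14]: for Borel probability measures $\mu_i$ on Polish spaces and a bounded Borel function $F$ on their product,
$$\sup_Q\int F\,dQ=\inf\Big\{\sum_i\int\varphi_i\,d\mu_i:\ \sum_i\varphi_i(y_i)\ge F(y)\text{ for all }y\Big\}.$$
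Here $Q$ ranges over the laws with marginals $\mu_i$, and the $\varphi_i$ are integrable Borel functions.

Let $\hat z$ have maximal risk less than $\rho$. Let $F_z(y)\in[0,1]$ be the probability that $\hat z\ne z$ when the data equal $y$. Duality gives functions $\varphi_i^z$ with $\sum_i\varphi_i^z(y_i)\ge F_z(y)$ and $\sum_i\mathbb E_{z_i}\varphi_i^z<\rho$.

Since $F_z\ge0$, these functions are bounded below and $\sum_i\inf\varphi_i^z\ge0$. Adding constants with sum zero makes them all nonnegative. They may then be truncated at $1$. Finally, $F_z+F_{z'}\ge1$ everywhere for $z\ne z'$, and minimizing over each coordinate gives (3.2). Hence $V(\mathcal F)\le\rho$. □

We write $m_i(z,z')$ for the $i$th infimum in (3.2). Integration gives
$$m_i(z,z')\le\mathbb E_{z_i}\varphi_i^z+\mathbb E_{z_i'}\varphi_i^{z'}\qquad\text{whenever }z_i=z_i'. \tag{7.1}$$

### 7.2. The sharp threshold

Let Assumption 2 hold. Fix $a\ne b$, omit them from the notation, and put $\Lambda=p_b/p_a$ and $\mu(\lambda)=\log\mathbb E_a\Lambda^\lambda$. The covariance matrix $\Sigma_a$ has its eigenvalues in $[\min f_a,\max f_a]$. A Gaussian integral gives
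$$-2\mu(\lambda)=\log\det\{\lambda\Sigma_a+(1-\lambda)\Sigma_b\}-\lambda\log\det\Sigma_a-(1-\lambda)\log\det\Sigma_b.$$
The right side equals $\sum_j\{\log(1-\lambda+\lambda r_j)-\lambda\log r_j\}$, where the eigenvalues $r_j$ of $\Sigma_b^{-1}\Sigma_a$ lie in a fixed compact subset of $(0,\infty)$. Hence there is a constant $L$ that bounds the first two derivatives of $\mu/T$ and of $C_\lambda$ in absolute value on $[0,1]$.

Szegő's theorem [26] states that $T^{-1}\log\det\Sigma\to(2\pi)^{-1}\int\log f$ for the Toeplitz matrices $\Sigma$ of a positive continuous function $f$. With the derivative bounds, it gives, uniformly in $\lambda$,
$$\mu(\lambda)=-TC_\lambda+o(T),\qquad \mu'(\lambda)=-T\,\partial_\lambda C_\lambda+o(T). \tag{7.2}$$

Let $\tilde P_\lambda$ have density $p_a\Lambda^\lambda e^{-\mu(\lambda)}$. It is a centred Gaussian law whose covariance has bounded operator norm. Under it, $\log\Lambda$ has mean $\mu'(\lambda)$ and variance $\mu''(\lambda)\le LT$.

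**Lemma 1.** *For each $\beta\in(0,1)$, there is $c>0$ with the following property. Let $0\le t\le(1-\beta)t'$, $m>0$ and $\lambda_0\in[0,1]$. If*
$$x^{1-\lambda}(x')^\lambda e^{tC_\lambda}\ge m\,e^{-Lt(\lambda-\lambda_0)^2/2}\qquad\text{for all }\lambda\in[0,1],$$
*then $H_{t'}(x,x')\ge me^{ct'}$.*

**Proof.** The function $C_\lambda$ is concave, vanishes at $0$ and $1$, and is positive at $1/2$. For $\delta\in(0,1/2)$, choose $\lambda\in[\delta,1-\delta]$ within $\delta$ of $\lambda_0$. Then $C_\lambda\ge2\delta C_{1/2}$, so
$$H_{t'}(x,x')\ge m\exp\{t'(2\beta\delta C_{1/2}-L\delta^2/2)\}.$$
The bracket is positive for small $\delta$. □

**Proof of Theorem 2(a).** Put $t=T/(1+\eta/2)>\tau_n$, and take weights that satisfy (3.4) at $t$.

If $H_t(x,x')>\max(x,x')$, then $x,x'>0$ and the maximum is attained at an interior point $\lambda_0$. The logarithm of the maximized function has derivative zero there, and its second derivative is at least $-Lt$. Lemma 1 therefore applies with $m=H_t(x,x')$ and $t'=T$. In all cases,
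$$H_t(x,x')\le x+x'+e^{-cT}H_T(x,x').$$
Summing and using (3.4), we obtain $\sum_{i:z_i\ne z_i'}H_T(w_i^z,w_i^{z'})\ge e^{cT}$ for all $z\ne z'$.

The factor $x^{1-\lambda}(x')^\lambda$ is monotone in $\lambda$, and $TC_\lambda$ varies by at most $L$ between neighbouring points of $G$. Hence the optimal value $W$ in Step 1 is at least $e^{cT-L}$.

Pair the term $\lambda$ of $d_a$ with the term $1-\lambda$ of $d_b$, and note that $C_{1-\lambda}(b,a)=C_\lambda(a,b)$. The weighted arithmetic–geometric mean inequality gives
$$xd_a+x'd_b\ge\sum_{\lambda\in G}(x\Lambda^\lambda+x'\Lambda^{\lambda-1})e^{TC_\lambda}\ge\sum_{\lambda\in G}x^{1-\lambda}(x')^\lambda e^{TC_\lambda}.$$
Thus the scores of Step 3 satisfy $S_z+S_{z'}\ge W$ for all data and all $z\ne z'$.

By (7.2), $\mathbb E_ad_a\le e^{o(T)}$, so the true map has $\mathbb ES_z\le e^{o(T)}$. An error forces $S_z\ge W/2$, which has probability at most $e^{-cT+o(T)}$. Decreasing $c$ completes the proof. □

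**Proof of Theorem 2(b).** Observations can be discarded, so we may take $T=\lfloor(1-\eta)\tau_n\rfloor$. Put $t'=T/(1-\eta/2)<\tau_n$, and fix $\rho\in(0,1)$.

Consider nonnegative functions $\varphi,\varphi'$ with finite means $x=\mathbb E_a\varphi$ and $x'=\mathbb E_b\varphi'$, and put $m=\inf(\varphi+\varphi')$. We claim that, for some $c'>0$ and all large $T$, uniformly in these functions,
$$m\le\rho^{-2}(x+x')+e^{-c'T}H_{t'}(x,x'). \tag{7.3}$$

Suppose that $x+x'<\rho^2m$, as otherwise there is nothing to prove. Let $\sigma=\{LT/(1-\rho)\}^{1/2}$. By Chebyshev's inequality, the event $|\log\Lambda-\mu'(\lambda)|\le\sigma$ has $\tilde P_\lambda$-probability at least $\rho$. Integrating $m\le\varphi+\varphi'$ over this event gives $\rho m\le U(\lambda)+U_1(\lambda)$, where
$$U(\lambda)=x\,e^{\lambda\mu'(\lambda)-\mu(\lambda)+\lambda\sigma},\qquad U_1(\lambda)=x'e^{(\lambda-1)\mu'(\lambda)-\mu(\lambda)+(1-\lambda)\sigma}.$$

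Put $\kappa=\rho(1-\rho)/2$. The closed sets $\{U\ge\kappa m\}$ and $\{U_1\ge\kappa m\}$ cover $[0,1]$. Since $U_1(1)=x'$ and $U(0)=x$ are below $\rho^2m$, the first set contains $1$ and the second contains $0$. By connectedness, they share a point $\lambda_0$. For every $\lambda$, it follows that
$$x^{1-\lambda}(x')^\lambda\ge\kappa m\,e^{-\sigma+\mu(\lambda_0)+(\lambda-\lambda_0)\mu'(\lambda_0)}\ge\kappa m\,e^{-\sigma+\mu(\lambda)-LT(\lambda-\lambda_0)^2/2}.$$
By (7.2), Lemma 1 applies with $t=T$ and with $me^{-o(T)}$ in place of $m$. This proves (7.3).

Now take a score system of cost $v\le1$. Choose probability vectors with $w_i^z\ge\mathbb E_{z_i}\varphi_i^z$. Since $t'<\tau_n$, some pair $z\ne z'$ violates (3.4) at $t'$. For this pair, (3.2), (7.1), (7.3) and the monotonicity of $H_{t'}$ give
$$1\le2\rho^{-2}v+3e^{-c'T}.$$
Hence $\liminf V(\mathcal F_n)\ge\rho^2/2$. Let $\rho\uparrow1$ and apply Theorem 1. □

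**Proof of Theorem 3.** We first study the selected spectra. Let $\bar f_a$ be the mean of $\hat f_i$ when $z_i=a$. It is within $O(M^2/T)$ of a Fejér mean of $f_a$, so $\bar f_a\to f_a$ uniformly.

Each $\hat\gamma_{i,h}$ is a Gaussian quadratic form with variance at most $2\|f_{z_i}\|_\infty^2/T$. Therefore $\mathbb E\|\hat f_i-\bar f_{z_i}\|_\infty=O(T^{-1/4})$. Call $i$ *good* if this distance is at most $r$. Two applications of Markov's inequality show that, with probability $1-O(T^{-1/8}\log T)$, fewer than $n/\log T$ locations are not good. This holds for every joint law.

On that event, every good location is popular, and every popular estimate is within $3r$ of some $\bar f_a$. For large $T$, the functions $\bar f_a$ are more than $10r$ apart. Step 2 then selects exactly one estimate near each of them. Thus $\hat k=k$, and the rounded spectra lie, in some order, within a deterministic $\delta_T\to0$ of $f_1,\dots,f_k$.

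There are only $\exp\{O(M\log T)\}=e^{o(T)}$ rounded tuples with this property. Fix one of them, $(g_1,\dots,g_k)$. By permutation invariance of the family, we may suppose that $\|g_a-f_a\|_\infty\le\delta_T$ for all $a$.

Replacing $f$ by $g$ changes $C_\lambda$ by $O(\delta_T)$. The value of Step 1 in Algorithm 1 is therefore still at least $e^{cT-o(T)}$, and it still bounds $S_z+S_{z'}$ from below.

The covariance matrices change by at most $\delta_T$ in operator norm. Hence the dissimilarities computed from $g$ are at most
$$d_a(y)\exp\{K\delta_T(T+|y|^2)\}$$
for a constant $K$. Under every $\tilde P_\lambda$, the exponential factor has mean $e^{o(T)}$. So the true map still has expected score at most $e^{o(T)}$.

For this fixed tuple, Algorithm 1 consequently errs with probability at most $e^{-cT+o(T)}$. A union bound over the $e^{o(T)}$ tuples covers the one selected from the data. □

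### 7.3. The four types

**Lemma 2.** *Let $n\ge2$. Suppose that $\mathcal F$ contains $z^0,\dots,z^n\in\{a,b\}^n$, where $z^{t-1}$ and $z^t$ differ exactly at location $t$. Then $R(\mathcal F)\ge\min(1/4,\psi_{ab}/160)$.*

**Proof.** Put $J=\lceil\log_2n\rceil$ and $\kappa=\psi_{ab}/(4J)$. For $0\le j<J$, take $v=\lceil J/(j+1)\rceil$ in (4.1). Then $v\le2J/(j+1)$ and $n^{1/v}\le2^{j+1}$, so
$$\min\{\varepsilon_{ab}(2^j),\varepsilon_{ba}(2^j)\}\ge(j+1)\kappa.$$

Let $P_i^-$ be the law at location $i$ under $z^t$ for $t<i$, and let $P_i^+$ be its law for $t\ge i$. The measures $\min(2^jP_i^-,P_i^+)$ increase with $j$ and have mass at least $(j+1)\kappa$. We can therefore choose, successively, measures $\nu_{i,j}^+$ of mass $\kappa$ such that $\sum_{l\le j}\nu_{i,l}^+\le\min(2^jP_i^-,P_i^+)$. Exchanging the signs gives measures $\nu_{i,j}^-$. Thus
$$\nu_{i,j}^\pm\le2^jP_i^\mp,\qquad\sum_j\nu_{i,j}^\pm\le P_i^\pm.$$

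For $g,h\in[n]$, define
$$\nu_i(g,h)=\begin{cases}\nu_{i,j}^+&\text{if }g\ge h\text{ and }4^j\le g/h<4^{j+1},\\[2pt] \nu_{i,j}^-&\text{if }g<h\text{ and }4^j\le h/g<4^{j+1}.\end{cases}$$
Here $j\le\log_4n<J$. Fix $g$ and $j$. The first case occurs for at most $4^{-j}g$ values of $h$. The second occurs for at most $3\cdot4^jg$ values, each at least $4^jg$. Since $g+h-1\ge\max(g,h)$,
$$\sum_h\frac{\nu_i(g,h)}{g+h-1}\le\sum_j4^{-j}\nu_{i,j}^++3\sum_j\nu_{i,j}^-\le5P_i^-.$$
Likewise, the sum over $g$ for fixed $h$ is at most $5P_i^+$.

Take a score system of cost $\gamma<1/4$. For $t<t'$, (3.2) and (7.1) give $\sum_{t<i\le t'}m_i(z^t,z^{t'})\ge1-2\gamma$. Therefore
$$\kappa(1-2\gamma)\le\sum_{t<i\le t'}\int\big(\varphi_i^{z^t}+\varphi_i^{z^{t'}}\big)\,d\nu_i(i-t,\,t'-i+1).$$
Divide by $t'-t$ and sum over all $t<t'$. The two measure bounds yield
$$\kappa(1-2\gamma)\sum_{t<t'}\frac1{t'-t}\le5(n+1)\gamma.$$
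The sum on the left equals $(n+1)\sum_{l=2}^{n+1}1/l$, which is at least $(n+1)J/4$. Hence $\gamma\ge\psi_{ab}/160$, and Theorem 1 applies. □

**Proof of Theorem 4: lower bounds.** Note that $R_n\ge R_n^{\rm ind}$.

*All types.* One location and two constant maps give $R_n^{\rm ind}\ge\varepsilon/2$. This is the required bound in type I, and in type II under independence.

*Type IV.* Take $n$ shattered locations, independent series and the uniform prior on $\{a,b\}^n$. The Bayes error is $1-\{1-\varepsilon_{ab}(1)/2\}^n$, which is at least a constant multiple of $\min\{1,n\varepsilon_{ab}(1)\}$.

*Type III.* Take $n$ isolated locations. Let $\xi=\varepsilon_{ab}(n)$, which we may suppose positive. Write
$$\min(nP_a,P_b)=\xi\nu,\qquad P_a=(\xi/n)\nu+(1-\xi/n)P',$$
where $\nu$ and $P'$ are probability measures. With independent series, compare the constant map $a$ with the uniform mixture of the $n$ maps that have a single label $b$. Both laws of the data dominate the measure
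$$\frac\xi n\Big(1-\frac\xi n\Big)^{n-1}\sum_{i=1}^n(P')^{\otimes(i-1)}\otimes\nu\otimes(P')^{\otimes(n-i)}.$$
Its mass is at least $\xi/3$. Hence $R_n^{\rm ind}\ge\xi/6$.

*Type II.* Start from $\mathcal A_0=\mathcal A$. Given an infinite collection $\mathcal A_{t-1}$, choose a point $x_t$ that splits it into two nonempty parts. Let $\mathcal A_t$ be an infinite part, and take $A_t$ from the other part.

After passing to a subsequence and, if necessary, taking complements, we have $x_t\in A_t$ and $x_t\notin A_{t'}$ for all $t<t'$. By Ramsey's theorem, along a further subsequence, $x_{t'}\in A_t$ holds either for all $t<t'$ or for none. The second alternative gives arbitrarily large isolated sets, contrary to $\mathfrak s<\infty$. So $x_i\in A_t$ exactly when $i\ge t$, and Lemma 2 applies to every pair $a\ne b$. □

**Proof of Theorem 4: upper bounds.** Let $\mathcal F$ be the restriction of $\mathcal M$ to at most $n$ locations. We identify locations with their indices, and regions with their traces on the locations. Since risks are at most one, it suffices to prove bounds of the form $K\Psi$.

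*Types I and IV.* Apply Remark 1. In type IV, give every location weight one. In type I, $\mathcal M$ is finite, and it suffices to give weight one to a set of at most $|\mathcal M|^2$ locations that separates the members of $\mathcal F$.

*Type III.* By [23], every nonempty finite class of sets with VC dimension at most $d$ has a member that is distinguished from all the others by its values at no more than $40d^2$ points.

Encode $z$ as the set of pairs $(i,z_i)$. The encoded class has VC dimension at most $d=k\,\mathrm{VC}(\mathcal A)$, because each of the $k$ slices of a shattered set is shattered by regions. Removing members one at a time, we can order $\mathcal F$ and find sets $B(z)$ of at most $40d^2$ locations such that every later map differs from $z$ on $B(z)$.

With $\zeta_{ab}=\mathbb 1\{p_b>np_a\}$, define
$$\varphi_i^z=\sum_{b\ne z_i}\zeta_{z_ib}+\mathbb 1\{i\in B(z)\}\sum_{a\ne z_i}(1-\zeta_{az_i}).$$
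If $z'$ is later than $z$, some $i\in B(z)$ has $z_i=b\ne a=z_i'$. There, $\varphi_i^z+\varphi_i^{z'}\ge(1-\zeta_{ab})+\zeta_{ab}=1$. By (3.1), the cost is at most $k(1+40d^2)\Psi$.

*Type II.* For each unordered pair of labels, choose the order $(a,b)$ and the integer $v$ that attain (4.1), and put $u=n^{1/v}$. We construct functions of cost at most $\mathfrak s\psi_{ab}$ that satisfy the inequality in (3.2) whenever $z_i=a$ and $z_i'=b$ for some $i$. Adding these functions over the pairs of labels then gives a score system of cost at most $k^2\mathfrak s\Psi$.

Attach independent uniform variables $\omega_i$ on $[0,1]$ to the locations. Put $N_0=\emptyset$ and $N_r=\{i:\omega_i\le u^{r-v}\}$ for $1\le r\le v$, so that $N_v$ contains every location. For regions $A$ and $A'$, define two random sets.

- $I_r(A)$ consists of those $i\in A\cap N_r$ that lie in some region disjoint from $A\cap N_{r-1}$.
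- $B_r(A')$ is an inclusion-minimal subset of $A'\cap N_r$ that meets every region meeting $A'\cap N_r$.

By minimality, $B_r(A')$ is isolated, so $|B_r(A')|\le\mathfrak s$.

We next show that $\mathbb E|I_r(A)|\le\mathfrak su$. For $r=1$, this follows from $\mathbb E|N_1|\le u$. For $r\ge2$, let $E_i$ be the event that some region contains $i$ and is disjoint from $(A\cap N_{r-1})\setminus\{i\}$. This event is independent of $\omega_i$. The locations $i\in A\cap N_{r-1}$ for which $E_i$ occurs form an isolated set. Hence
$$\mathbb E|I_r(A)|\le u\cdot u^{r-1-v}\sum_{i\in A}\mathbb P(E_i)\le u\mathfrak s.$$

Suppose that $A\cap A'\ne\emptyset$, and take the first $r$ for which $A\cap A'\cap N_r\ne\emptyset$. Then $A$ meets $B_r(A')$. Any common point belongs to $I_r(A)$, since $A'$ is disjoint from $A\cap N_{r-1}$. Therefore
$$\sum_i\sum_r\mathbb P\{i\in I_r(A)\cap B_r(A')\}\ge1. \tag{7.4}$$

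With $\zeta=\mathbb 1\{p_b>up_a\}$, set
$$\varphi_i^z=\zeta\sum_r\mathbb P\{i\in I_r(z^{-1}(a))\}+(1-\zeta)\sum_r\mathbb P\{i\in B_r(z^{-1}(b))\}.$$
The required pairwise inequality follows from (7.4). The cost is at most $\mathfrak sv\{u\mathbb E_a\zeta+\mathbb E_b(1-\zeta)\}=\mathfrak s\psi_{ab}$.

*Type II under independence.* Classify each series by maximum likelihood, and return a member of $\mathcal F$ nearest to these labels in Hamming distance. Fix the true map $z$ and an integer $h\ge1$.

For $a\ne b$, consider the sets $z^{-1}(a)\cap(z')^{-1}(b)$, as $z'$ ranges over the maps at distance $h$ from $z$. Take a minimal subfamily with the same union. Each of its members contains a point that lies in no other member, and these points form an isolated set. The union therefore has at most $\mathfrak sh$ points.

It follows that at most $k^{k^2\mathfrak sh}$ maps lie at distance $h$ from $z$. Such a map can be returned only if at least half of its $h$ differing locations are misclassified. For $k\varepsilon\le1$, the risk is thus at most
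$$\sum_{h\ge1}\big(2k^{k^2\mathfrak s}\big)^h(k\varepsilon)^{\lceil h/2\rceil}.$$
This is $O(\varepsilon)$ when $\varepsilon$ is below a constant depending on $k$ and $\mathfrak s$. For larger $\varepsilon$, the claimed bound is trivial. □

**Proof of Corollary 1.** We have $\varepsilon_{ab}(1)\le e^{\mu(\lambda)}$ for every $\lambda\in[0,1]$. At the minimizer of $\mu$, where $\mu'=0$, Jensen's inequality gives
$$\varepsilon_{ab}(1)\ge e^{\mu(\lambda)}\int e^{-|\log\Lambda|}\,d\tilde P_\lambda\ge e^{\mu(\lambda)-\sqrt{LT}}.$$
By (7.2), $\varepsilon=e^{-TC+o(T)}$. Also $\varepsilon>0$ for every fixed $T$. This settles types I and IV.

Next, $\varepsilon_{ab}(u)=\mathbb E_b\min(u/\Lambda,1)$. By (7.2) and the variance bound, $T^{-1}\log\Lambda\to D_{ab}$ in $P_b$-probability. So, as $T\to\infty$, $\varepsilon_{ab}(u)$ tends to $0$ if $\limsup T^{-1}\log u<D_{ab}$, and to $1$ if $\liminf T^{-1}\log u>D_{ab}$. Since the risk is nonincreasing in $T$, this settles type III.

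In type II, sufficiency follows from $\psi_{ab}\le2\lceil\log_2n\rceil\varepsilon$. For necessity, take $T=\lfloor(1-\eta)T^*\rfloor$ and a pair that attains $C$. Then $\varepsilon_{ab}(1)=(\log n)^{-1+\eta+o(1)}$, so the terms of (4.1) with $v\ge(\log n)^{1-\eta/2}$ diverge uniformly. For the remaining $v$, we have $\log n^{1/v}>(\log n)^{\eta/2}$, which is of larger order than $T$. Both overlaps in (4.1) then tend to one uniformly. Thus $\liminf\psi_{ab}\ge1$. □

### 7.4. The applications

**Proof of Proposition 1.** Rotate the pole of a hemisphere through half a turn along a generic great circle. Every location changes label exactly once and, almost surely, no two change together. Lemma 2 gives the lower bound.

For the upper bound, consider two poles $e,e'$ at angle $\theta$. Their hemispheres disagree on a set of probability $\theta/\pi$. On that set, both $|\langle s,e\rangle|$ and $|\langle s,e'\rangle|$ are at most $\theta$. The band $\{|\langle s,e\rangle|\le\theta\}$ has probability at most $\theta$.

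These bands and disagreement sets form a VC class. The relative deviation inequalities [27, Section 5] give a constant $K_0$ such that, with probability tending to one, every set of probability $p$ in the class contains between $np/2-K_0\log n$ and $2np+K_0\log n$ locations. Put $\theta_0=4\pi K_0\log n/n$. For $\theta\ge\theta_0$, each band then contains at most $3n\theta$ locations, and each disagreement set contains at least $n\theta/(4\pi)$.

Let $\theta_l=2^l\theta_0$, and let $l^*$ be the first index with $\theta_{l^*}\ge\pi$. Choose a pole $e$ for each $z\in\mathcal F_n$, and put
$$w_i^z=\mathbb 1\{|\langle s_i,e\rangle|\le\theta_0\}+\sum_{l=1}^{l^*}\frac{8\pi}{n\theta_l}\mathbb 1\{|\langle s_i,e\rangle|\le\theta_l\}.$$
The total weight is $O(\log n)$. If the poles of two distinct maps are at angle at most $\theta_0$, the first term gives (3.3). If their angle lies in $(\theta_{l-1},\theta_l]$, the $l$th term gives it. Remark 1 and Theorem 1 yield the upper bound.

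As in the proof of Corollary 1, the risk tends to zero at length $(1+\eta)\log\log n/C$ and stays bounded away from zero at length $(1-\eta)\log\log n/C$. The two parts of Theorem 2 then give the statement about $\tau(\mathcal F_n)$. □

**Proof of Proposition 2.** Write $|\cdot|$ for area within the square. For $g=g_{c,e,t}$, consider
$$\sup_h\min\big(|A\cap\{g>h\}|,\ |A^c\cap\{g<h\}|\big).$$
By Fatou's lemma, this quantity is lower semicontinuous in $(c,e,t)$. If it vanished, the essential supremum of $g$ on $A$ would be at most its essential infimum on $A^c$. The level sets of $g$ are null, so $A$ would be hyperbolic. By compactness, the quantity always exceeds some $c_0>0$.

If a medoid rule is exact, there is an ordered pair $(p,q)$ such that the locations in $A$ are assigned to $p$ and the others to $q$. Fix such a pair of indices, and condition on $s_p,s_q,Y_p,Y_q$. Write
$$U(y)=\Delta(y,Y_p)-\Delta(y,Y_q),\qquad |s-s_p|-|s-s_q|=t\,g(s),$$
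where $t=|s_p-s_q|$ and $g$ has the form above. For $s_i\in A$ and $s_j\notin A$, exactness requires
$$\alpha U(Y_i)+(1-\alpha)t\,g(s_i)<\alpha U(Y_j)+(1-\alpha)t\,g(s_j). \tag{7.5}$$

We may suppose that $\varepsilon>0$. Choose $h$ for which both areas above exceed $c_0$. Let $u$ be a median of $U$ under the probability measure $\min(P_1,P_2)/\varepsilon$. Consider the two kinds of locations
$$\{s_i\in A,\ g(s_i)>h,\ U(Y_i)\ge u\}\qquad\text{and}\qquad\{s_j\notin A,\ g(s_j)<h,\ U(Y_j)\le u\}.$$
If both kinds occur, then (7.5) fails for every $\alpha$. The other $n-2$ locations are independent, and each kind has probability at least $c_0\varepsilon/2$. Hence one kind is absent with probability at most $2\exp\{-c_0(n-2)\varepsilon/2\}$.

A union bound over $(p,q)$ proves the first assertion. Under Assumption 2, $T\le(1-\eta)\log n/C$ implies $\varepsilon\ge n^{-1+\eta/2}$ for large $n$, which proves the second. □
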